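\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Why Is Attention Smooth? A Proof Without Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castin, Ablin and Peyr\'e proved that self-attention on $n$ bounded tokens has a Lipschitz constant of order at most $\sqrt n$.
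Their proof and its later refinement estimate the Jacobian of the layer.
We give a short, self-contained proof that compares two inputs directly.
Along any direction, a suitably scaled softmax average is the hyperbolic tangent of half the log-ratio of two positive sums.
These sums can be compared term by term, and it remains only to use that $\tanh$ is 1-Lipschitz.
The argument gives the full theorem, for any mask, and lowers its leading constant to the asymptotically optimal value.
Direct comparisons also give short proofs of the matching lower bound and of the unmasked mean-field bound, whose exponent we halve.
\end{abstract}

\section{Introduction}

Self-attention is the layer through which the tokens of a Transformer interact \citep{vaswani2017}.
Its Lipschitz constant measures how much it can amplify a perturbation, and so enters robustness certificates and stability estimates.
This constant is in general infinite on the whole space \citep{kim2021}, but normalization layers confine the tokens to a ball $B_R$.
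The main theorem of \citet[Theorem~3.3]{castin2024} states that self-attention $f$ on $n$ such tokens, with query-key matrix $A$ and value matrix $V$, satisfies
\begin{equation}
\label{eq:cap}
\lip\big(f_{|B_R^n}\big) \le \sqrt3\,\norm{V}_2\Big(\norm{A}_2^2R^4(4n+1)+n\Big)^{1/2}.
\end{equation}

The difficulty comes from the softmax normalization, which makes each attention weight depend on every token.
The usual approach is to differentiate it and then estimate the covariance terms that appear.
We show that both steps can be dropped.

\subsection{Contributions}

\begin{itemize}
\item We prove \eqref{eq:cap} for all values of the parameters, with $n/2+1$ in place of $4n+1$ (Theorem~\ref{thm:main}).
The whole proof is in Subsection~\ref{subsec:main} and relies on no outside result.
It applies unchanged to masked self-attention (Theorem~\ref{thm:masked}).
\item We recover the $\sqrt n$ lower bound of \citet{castin2024} from a single pair of inputs (Proposition~\ref{prop:lower}).
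We also show that the leading constant of our upper bound is optimal (Proposition~\ref{prop:sharp}).
\item As a complement, we prove the mean-field bound with $e^{\norm{A}_2R^2}$ in place of $e^{2\norm{A}_2R^2}$ (Theorem~\ref{thm:mf}).
\end{itemize}

\subsection{Related Work}

\paragraph{Bounds through the Jacobian.}
\citet{kim2021} compute the Jacobian of self-attention.
\citet{castin2024} obtain \eqref{eq:cap} by estimating its three terms, and their argument in fact gives $n+1$ in place of $4n+1$.
The closest later result that we know is the bound $\norm{V}_2\sqrt n\,(1+2\norm{A}_2R^2)$ of \citet[Proposition~1]{yudin2025}, who work with a Kronecker-product form of the Jacobian.
When perturbations are measured by the largest token norm, \citet[Proposition~7]{large2024} bound the derivative of attention independently of $n$.
\citet{newhouse2025} extend that estimate beyond unit-norm inputs.

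\paragraph{Bounds through direct comparison.}
Splitting a difference of outputs into a change of values and a change of weights, as we do, is standard in generalization theory; see for instance \citet{edelman2022}.
There the weights are handled by $\norm{\softmax(s)-\softmax(t)}_1\le2\norm{s-t}_\infty$, an estimate that loses a factor of two.
\citet{vuckovic2021} avoid Jacobians by working with measures, but on a ball their bound for dot-product attention grows exponentially with $R^2$.

\paragraph{Softmax and the Hilbert metric.}
The inequality in our Lemma~\ref{lem:average} is known.
It is equivalent to Lemma~1 of \citet{ataei2026}, and its sup-norm form is Theorem~A.1 of \citet{lee2026}.
Both are proved with the softmax Jacobian.
It also follows from the sharp bound on total variation in terms of Hilbert's projective metric \citep[Theorem~5.1]{cohen2023}.
That stronger bound can be proved by solving an extremal problem over likelihood ratios; see \citet{calver2026} and \citet[Lemma~A.2]{huang2026} for versions used in attention.
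Our proof of the lemma borrows the classical idea that positive linear maps do not increase Hilbert's metric \citep{birkhoff1957}.
We need it only for a map to $\R^2$, where it amounts to comparing two sums.
Our contribution is the resulting proof of \eqref{eq:cap}, together with the optimal constant.

\subsection{Notations}

We write $\abs{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\norm{\cdot}_2$ for the operator norm, and $B_R\coloneqq\{x\in\R^d:\abs x\le R\}$.
A sequence $X=(x_1,\dots,x_n)$ has norm $\norm X_F\coloneqq(\sum_i\abs{x_i}^2)^{1/2}$, and $\lip$ refers to this norm unless stated otherwise.
For $s\in\R^n$, we set $\softmax(s)_j\coloneqq e^{s_j}/\sum_le^{s_l}$ and $\osc(s)\coloneqq\max_js_j-\min_js_j$.

\section{Standard, Masked and Mean-Field Self-Attention}

Fix $A\in\R^{d\times d}$, $V\in\R^{k\times d}$ and $R>0$.
In a Transformer, $A=K^\top Q/\sqrt k$ for query and key matrices $Q,K\in\R^{k\times d}$, but we do not use this factorization.
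Throughout,
\[
a\coloneqq\norm A_2R^2 .
\]

\begin{definition}[Self-attention]
\label{def:attention}
For $X\in(\R^d)^n$, the sequence $f(X)\in(\R^k)^n$ is given by
\[
f(X)_i\coloneqq V\sum_{j=1}^nP_{ij}x_j,
\qquad
P_i\coloneqq\softmax\big((\ip{Ax_i}{x_j})_{1\le j\le n}\big).
\]
\end{definition}

\begin{definition}[Masked self-attention]
A mask is a fixed family of nonempty sets $J_1,\dots,J_n\subset\{1,\dots,n\}$.
The output $f^m(X)_i$ is defined like $f(X)_i$, with $j$ restricted to $J_i$ in both the sum and the softmax.
The causal mask is $J_i=\{1,\dots,i\}$.
\end{definition}

For very long sequences, the tokens are replaced by a measure in $\mathcal P(B_R)$, the set of probability measures on $B_R$.

\begin{definition}[Mean-field self-attention]
For $\mu\in\mathcal P(B_R)$, the measure $F(\mu)$ is the image of $\mu$ under
\[
\Gamma_\mu(x)\coloneqq V\,\frac{\int e^{\ip{Ax}{x'}}x'\dd\mu(x')}{\int e^{\ip{Ax}{x'}}\dd\mu(x')} .
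\]
\end{definition}

Measures are compared with the distance $W_2(\mu,\nu)\coloneqq\inf_\pi(\int\abs{x-y}^2\dd\pi)^{1/2}$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

\section{Direct Bounds on the Lipschitz Constant of Self-Attention}
\label{sec:bounds}

\subsection{General Upper Bound}
\label{subsec:main}

The following statement contains \eqref{eq:cap}.

\begin{theorem}
\label{thm:main}
For all $A$, $V$, $R>0$ and $n\ge1$,
\[
\lip\big(f_{|B_R^n}\big)
\le\norm V_2\Big(\sqrt n+a\sqrt{n/2}+a\Big)
\le\sqrt3\,\norm V_2\Big(a^2(n/2+1)+n\Big)^{1/2}.
\]
\end{theorem}

We first see how far an average moves when only the scores change.

\begin{lemma}
\label{lem:average}
Let $y_1,\dots,y_n\in B_R$ and $s,t\in\R^n$.
Then $p\coloneqq\softmax(s)$ and $q\coloneqq\softmax(t)$ satisfy
\[
\Big\lvert\sum_j(p_j-q_j)y_j\Big\rvert\le\frac R2\osc(s-t).
\]
\end{lemma}

\begin{proof}
Let $\abs v<1/R$.
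The two sums $Z_\pm(s)\coloneqq\sum_j(1\pm\ip v{y_j})e^{s_j}$ have positive terms, and
\begin{equation}
\label{eq:tanh}
\sum_jp_j\ip v{y_j}
=\frac{Z_+(s)-Z_-(s)}{Z_+(s)+Z_-(s)}
=\tanh\frac{\log Z_+(s)-\log Z_-(s)}2 .
\end{equation}
Passing from $t$ to $s$ multiplies the $j$-th term of each sum by $e^{s_j-t_j}$.
Each logarithm thus changes by an amount between $\min_j(s_j-t_j)$ and $\max_j(s_j-t_j)$.
As $\tanh$ is 1-Lipschitz, we get $\sum_j(p_j-q_j)\ip v{y_j}\le\frac12\osc(s-t)$.
Take the supremum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X,Y\in B_R^n$, and set $h_j\coloneqq x_j-y_j$ and $\eta\coloneqq\norm{X-Y}_F$.
Fix $i$.
The scores $s_j\coloneqq\ip{Ax_i}{x_j}$ and $t_j\coloneqq\ip{Ay_i}{y_j}$ differ by
\[
s_j-t_j=\ip{Ax_i}{h_j}+\ip{Ah_i}{y_j}.
\]
Since $\abs{h_j-h_l}\le\sqrt2\,\eta$ and $\abs{y_j-y_l}\le2R$ for all $j,l$, we have $\osc(s-t)\le\norm A_2R\,(\sqrt2\,\eta+2\abs{h_i})$.
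With $p,q$ as in Lemma~\ref{lem:average}, that lemma and $\abs{h_j}\le\eta$ give
\begin{equation}
\label{eq:row}
\abs{f(X)_i-f(Y)_i}
\le\norm V_2\Big\lvert\sum_jp_jh_j+\sum_j(p_j-q_j)y_j\Big\rvert
\le\norm V_2\Big(\eta+\frac{a\eta}{\sqrt2}+a\abs{h_i}\Big).
\end{equation}
Taking the Euclidean norm over $i$ gives the first inequality, by the triangle inequality in $\R^n$.
The second follows from $(\alpha_1+\alpha_2+\alpha_3)^2\le3(\alpha_1^2+\alpha_2^2+\alpha_3^2)$.
\end{proof}

The same bound holds for the local Lipschitz constant $\norm{D_Xf}_2$ at every $X\in B_R^n$, because $f$ is smooth and $B_R^n$ is the closure of its interior.

\subsection{Tightness and the Mean-Field Regime}

\paragraph{Growth in the sequence length.}
The bound \eqref{eq:row} does not involve $n$.
The factor $\sqrt n$ appears only because all the outputs may move at once, which happens when they all attend to one perturbed token.
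This gives the following lower bound (see Appendix~\ref{app:lower}).

\begin{proposition}[{\citealp[Proposition~3.4]{castin2024}}]
\label{prop:lower}
Let $V=I_d$.
Suppose that $A$ has at least one real eigenvalue, and let $\gamma_{\max}$ and $\gamma_{\min}$ be the largest and smallest of them.
With $\gamma\coloneqq\max(-\gamma_{\min},\gamma_{\max}/8)$,
\[
\lip\big(f_{|B_R^n}\big)\ge\frac{\sqrt{n-1}}{1+(n-1)e^{-2\gamma R^2}} .
\]
\end{proposition}

\paragraph{Optimal constant.}
The inequality $\abs{h_j-h_l}\le\sqrt2\,\eta$ is an equality when just two tokens move, by opposite vectors.
Letting these two tokens share the attention of all the others saturates Theorem~\ref{thm:main} (see Appendix~\ref{app:sharp}).

\begin{proposition}
\label{prop:sharp}
Let $d\ge2$, $A=-I_d$, $V=I_d$ and $n\ge3$, so that $a=R^2$.
Then
\[
\lip\big(f_{|B_R^n}\big)\ge\frac{a\sqrt{(n-2)/2}}{1+\frac{n-2}2e^{-a}} .
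\]
In particular, if $n\to\infty$ and $ne^{-a}\to0$, the ratio of $\lip(f_{|B_R^n})$ to the first bound in Theorem~\ref{thm:main} tends to $1$.
\end{proposition}

This is optimality in the worst case over the parameters.
For a particular pair $(A,V)$, the Lipschitz constant may be much smaller.

\paragraph{Mean-field regime.}
For extremely long sequences, a bound independent of $n$ is preferable.
Building on \citet{geshkovski2023}, \citet[Theorem~3.5]{castin2024} give the bound $\norm V_2(1+3a)e^{2a}$.
The splitting in \eqref{eq:row} leads to a smaller one (see Appendix~\ref{app:mf}).

\begin{theorem}
\label{thm:mf}
For all $A$, $V$ and $R>0$,
\[
\lip^{W_2}\big(F_{|\mathcal P(B_R)}\big)\le\norm V_2\big((1+2a)e^a+2a\big)\le\norm V_2(1+3a)e^{2a}.
\]
\end{theorem}

For $A=-I_d$ and $V=I_d$, \citet[Lemma~3.2 and Proposition~3.6]{castin2024} bound the left-hand side from below by $(\frac12-o(1))\,ae^a$ as $R\to\infty$.
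The worst-case growth is therefore of order $ae^a$.

\section{Direct Bounds on the Lipschitz Constant of Masked Self-Attention}

Since we treat one output at a time, a mask requires no further work.

\begin{theorem}
\label{thm:masked}
For every mask, $f^m$ satisfies the bounds of Theorem~\ref{thm:main}.
For the causal mask, it also satisfies those of Propositions~\ref{prop:lower} and~\ref{prop:sharp}.
\end{theorem}

\begin{proof}
For the upper bound, restrict $j$ and $l$ to $J_i$ in the proof of \eqref{eq:row}.
For the lower bounds, the causal mask replaces $n$ by $i\le n$ in the denominators of \eqref{eq:weight} and \eqref{eq:coordinate} below, which can only increase these quantities.
\end{proof}

This contains Theorem~4.3 of \citet{castin2024}, which gives the bound $\sqrt3\,\norm V_2(a^2(n+1)+n)^{1/2}$ for the causal mask.

\section{Discussion}

The original proof of \eqref{eq:cap} has four ingredients:
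a reduction of the Lipschitz constant to the norm of the differential,
a formula for that differential,
a lemma on covariance matrices of measures on a ball,
and separate estimates of the key, value and query terms, two of them by the Cauchy--Schwarz inequality with attention weights.
The refinement of \citet{yudin2025} also starts from the Jacobian.
Quoting the softmax inequality of \citet{lee2026} or \citet{ataei2026} would shorten the text, but would only move the differentiation and the deviation estimate into the quoted result.

In Subsection~\ref{subsec:main}, identity \eqref{eq:tanh} takes the place of the first three ingredients.
Keys and queries are then handled together, through the single number $\osc(s-t)$.
The layer is evaluated only at $X$ and $Y$, no moment of the attention distribution beyond its mean appears, and there is no extremal problem to solve.
The only fact from calculus is that $\tanh$ is 1-Lipschitz.

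\section*{Conclusion}

The $\sqrt n$ bound for self-attention, with or without a mask, follows from comparing two positive sums term by term.
This comparison loses nothing to leading order in the worst case: for $1\ll n\ll e^a$, the estimate $\norm V_2\,a\sqrt{n/2}$ is asymptotically attained.
In the mean-field regime the order of growth is $ae^a$, and we leave its optimal constant open.

\appendix

\section{Remaining Proofs of Section~\ref{sec:bounds}}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

We take the configuration of \citet{castin2024} and compare it with a constant sequence.
Set $(\lambda,c)\coloneqq(\gamma_{\max},R/2)$ if $\gamma=\gamma_{\max}/8$, and $(\lambda,c)\coloneqq(\gamma_{\min},-R)$ otherwise.
In both cases $\lambda c(R-c)=2\gamma R^2$.
Let $u$ be a unit vector with $Au=\lambda u$, and let
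\[
X\coloneqq(Ru,cu,\dots,cu),\qquad Y\coloneqq(cu,\dots,cu).
\]
In $X$, each token $i\ge2$ gives the score $\lambda cR$ to the first token and $\lambda c^2$ to the others.
Its weight on the first token is thus
\begin{equation}
\label{eq:weight}
P_{i1}=\frac1{1+(n-1)e^{-2\gamma R^2}} .
\end{equation}
As $f(Y)=Y$, we have $f(X)_i-f(Y)_i=P_{i1}(R-c)u$ for these $n-1$ indices, while $\norm{X-Y}_F=R-c$.
The bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Let $e_1,e_2$ be orthonormal.
For $0\le\theta<\pi/2$, define $X_\theta\in B_R^n$ by
\[
x_1=-x_2=R(\cos\theta\,e_2-\sin\theta\,e_1),\qquad x_3=\dots=x_n=Re_1 .
\]
Then $\norm{X_\theta-X_0}_F\le\sqrt2R\theta$.
Each token $i\ge3$ has scores $(a\sin\theta,-a\sin\theta,-a,\dots,-a)$, so
\begin{equation}
\label{eq:coordinate}
\ip{f(X_\theta)_i}{e_2}=\frac{2R\cos\theta\,\sinh(a\sin\theta)}{2\cosh(a\sin\theta)+(n-2)e^{-a}} .
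\end{equation}
This vanishes at $\theta=0$.
Keeping only these $n-2$ coordinates of $f(X_\theta)-f(X_0)$ and letting $\theta\to0^+$, we obtain
\[
\lip\big(f_{|B_R^n}\big)\ge\frac{\sqrt{n-2}}{\sqrt2R}\cdot\frac{2Ra}{2+(n-2)e^{-a}},
\]
which is the stated bound.
If $n\to\infty$ and $ne^{-a}\to0$, then $a\to\infty$.
This lower bound and the upper bound $\sqrt n+a\sqrt{n/2}+a$ are then both equivalent to $a\sqrt{n/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:mf}}
\label{app:mf}

Let $\pi$ be a coupling of $\mu,\nu\in\mathcal P(B_R)$.
All integrals below are against $\mathrm d\pi(x',y')$, and we set $\eta\coloneqq(\int\abs{x'-y'}^2)^{1/2}$.
We claim that, for all $x,y\in B_R$,
\begin{equation}
\label{eq:mfrow}
\abs{\Gamma_\mu(x)-\Gamma_\nu(y)}\le\norm V_2\big((1+2a)e^a\eta+2a\abs{x-y}\big).
\end{equation}
Consider the following functions of $(x',y')$:
\[
s\coloneqq\ip{Ax}{x'},\qquad t\coloneqq\ip{Ay}{y'},\qquad p\coloneqq\frac{e^s}{\int e^s},\qquad q\coloneqq\frac{e^t}{\int e^t}.
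\]
The claim is symmetric in $(\mu,x)$ and $(\nu,y)$, so we may assume $\int e^s\ge\int e^t$.
Then $q\ge pe^{t-s}\ge p(1-\abs{s-t})$.
Since $p$ and $q$ both integrate to $1$, and $s-t=\ip{Ax}{x'-y'}+\ip{A(x-y)}{y'}$, we have
\[
\int\abs{p-q}=2\int(p-q)_+\le2\int p\,\abs{s-t}\le2\norm A_2R\Big(\int p\,\abs{x'-y'}+\abs{x-y}\Big).
\]
Moreover, $\abs s\le a$ implies $p\le e^{2a}$, so Jensen's inequality gives
\[
\int p\,\abs{x'-y'}\le\Big(\int p\,\abs{x'-y'}^2\Big)^{1/2}\le e^a\eta .
\]
Inserting these two estimates and $\abs{y'}\le R$ in
\[
\Gamma_\mu(x)-\Gamma_\nu(y)=V\Big(\int p\,(x'-y')+\int(p-q)\,y'\Big)
\]
proves \eqref{eq:mfrow}.

The image of $\pi$ under $(x,y)\mapsto(\Gamma_\mu(x),\Gamma_\nu(y))$ couples $F(\mu)$ and $F(\nu)$.
Taking the $L^2(\pi)$ norm of \eqref{eq:mfrow} therefore yields
\[
W_2(F(\mu),F(\nu))\le\norm V_2\big((1+2a)e^a+2a\big)\eta ,
\]
and the infimum over $\pi$ gives the first inequality of the theorem.
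The second follows from
\[
(1+2a)e^a+2a\le(1+4a)e^a\le(1+3a)(1+a)e^a\le(1+3a)e^{2a}.
\]
This completes the proof. \qed

\end{document}
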